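\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}_{2}}
\newcommand{\Dc}{\mathbb{D}_{2}^{\circ}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\W}{\mathscr{S}}

\numberwithin{equation}{section}

\begin{document}

\title[Spectral variation and Jordan structure]{Upper and lower bounds for the spectral variation of a matrix with given Jordan structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A\in\C^{n\times n}$ have Jordan blocks of orders $m_1,\ldots,m_p$, the largest being $m$. The bounds of Song and Xu for the $\ell^2$ matching distance between the spectra of $A$ and $A+E$ grow with $n-p=\sum_i(m_i-1)$. We show that $n-p$ can be replaced by $\sum_i(1-1/m_i)$, at the cost of an explicit additive term. Our family of estimates contains Xu's bounds for general complex spectra, and improves them strictly whenever $n\geq4$, $A$ is not diagonalizable, and $E$ is not scalar. The gain can be of order $\sqrt n$. We also determine the worst case for every list of block orders, up to factors depending only on $m$, when the Frobenius norm allowed for $E$ in a Jordan basis is either at least $1/2$ or below a threshold depending only on $n$.
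\end{abstract}

\maketitle

\section{Introduction}

We write $X^{\ast}$, $\tr(X)$, and $\|X\|_F$ for the conjugate transpose, trace, and Frobenius norm of a matrix $X$, and $\mathcal L(X)$ and $\mathcal U(X)$ for its strictly lower and strictly upper triangular parts. Vectors carry the Euclidean norm, $e_k$ is the $k$th coordinate vector, and $\mathbf i=\sqrt{-1}$. For $X,Y\in\C^{n\times n}$, let
\[
d(X,Y):=\min_{\tau}\Bigg(\sum_{i=1}^n\big|\lambda_{\tau(i)}(Y)-\lambda_i(X)\big|^2\Bigg)^{\frac12},
\]
where eigenvalues are repeated according to algebraic multiplicity and $\tau$ runs over all permutations. The function $d$ satisfies the triangle inequality.

Given $A\in\C^{n\times n}$ and $\widetilde A=A+E$, we study $\D:=d(A,\widetilde A)$. The eigenvalue differences add up to $\tr(E)$ under every permutation, so
\begin{equation}\label{center}
\D^2=(\Dc)^2+\frac1n|\tr(E)|^2,\qquad\text{where}\quad \Dc:=d\Big(A,\widetilde A-\frac{\tr(E)}{n}I\Big).
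\end{equation}
It is therefore enough to estimate $\Dc$.

The Hoffman--Wielandt theorem~\cite{HW} gives $\D\leq\|E\|_F$ when both matrices are normal. Sun~\cite{Sun} obtained $\D\leq\sqrt n\|E\|_F$ assuming only that $A$ is normal; refinements are due to Li and Sun~\cite{LiSun} and to Xu and Zhang~\cite{XuZhang}. For a general $A$, fix a Jordan decomposition
\begin{equation}\label{Jordan}
Q^{-1}AQ=\diag(J_1,\ldots,J_p),\qquad J_i=\lambda_iI+N_i\in\C^{m_i\times m_i},
\end{equation}
where $N_i$ has ones on the superdiagonal and zeros elsewhere. Put
\[
m:=\max_i m_i,\qquad E_Q:=Q^{-1}EQ,\qquad \delta:=\Big(\|E_Q\|_F^2-\frac1n|\tr(E)|^2\Big)^{\frac12}.
\]
Song~\cite[Theorem~2.1]{Song} showed that
\begin{equation}\label{Song}
\D\leq\sqrt n\big(\sqrt{n-p}+1\big)\max\Big\{\|E_Q\|_F^{\frac1m},\|E_Q\|_F\Big\},
\end{equation}
and this was refined by Li and Chen~\cite{LiChen} and by Xu~\cite{Xu}. In terms of
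\[
\V(\varepsilon,x):=\varepsilon^{2(1-m)}\delta^2+2\varepsilon^2\sqrt x\,\delta+\varepsilon^2x,
\]
the main theorem of~\cite{Xu} and its two variants for general spectra are the estimate
\begin{equation}\label{Xu}
\Dc\leq\sqrt{n\V(\varepsilon,n-p)},\qquad 0<\varepsilon\leq1,
\end{equation}
for three choices of $\varepsilon$, one of which minimizes the right-hand side.

All these bounds for general $A$ involve $n-p$, the number of superdiagonal ones in~\eqref{Jordan}. We show that each nontrivial block need only be counted once under the factor $\sqrt n$. Define
\[
\nu:=\sum_{i=1}^p\Big(1-\frac1{m_i}\Big),\qquad \mu:=n-p-\nu,\qquad w_j:=\#\{i:m_i\geq j\}.
\]
Thus $\nu\leq w_2$ and $\nu\leq(n-p)/2$. A special case of Theorem~\ref{thm:main} is
\begin{equation}\label{new}
\Dc\leq\varepsilon\sqrt\mu+\sqrt{n\V(\varepsilon,\nu)},\qquad 0<\varepsilon\leq1.
\end{equation}
The full theorem interpolates between~\eqref{Xu} and~\eqref{new}. It is strictly better than the best case of~\eqref{Xu} whenever $n\geq4$, $m\geq2$, and $\delta>0$ (Remark~\ref{rem:comp}), and the gain can be of order $\sqrt n$ (Example~\ref{ex}).

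We then ask how large $\D$ can be. Fix $m_1,\ldots,m_p$ with $m\geq2$, and let $\W(\eta)$ be the supremum of $\D$ over all $\lambda_1,\ldots,\lambda_p\in\C$ and all $E$ with $\|E_Q\|_F\leq\eta$. Set
\[
\Psi(\eta):=\max_{1\leq j\leq m}w_j^{\frac12-\frac1{2j}}\eta^{\frac1j}.
\]
Theorem~\ref{thm:sharp} states that, up to factors depending only on $m$,
\begin{equation}\label{order}
\W(\eta)\asymp
\begin{cases}
\sqrt n\,\Psi(\eta),&\text{if $\eta\geq2^{-w_m}$},\\[2pt]
w_m^{1-\frac1{2m}}\eta^{\frac1m},&\text{if $0<\eta\leq\eta_0$},
\end{cases}
\end{equation}
where $\eta_0>0$ depends only on $n$. For structures consisting of sufficiently long blocks of one order and sufficiently many blocks of order one, Theorem~\ref{thm:long} shows that~\eqref{new} is optimal up to an absolute constant when $\eta\geq2^{-m}$.

Section~\ref{sec:pre} contains the basic estimate and two tools for constructing perturbations. Section~\ref{sec:main} gives the upper bounds, compares them with the earlier ones, and proves the lower bounds.

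\section{Preliminaries}\label{sec:pre}

We begin with two facts from~\cite{Sun}.

\begin{lemma}\label{lem:Sun}
If $X\in\C^{n\times n}$ is normal, then $\|\mathcal U(X)\|_F\leq\sqrt{n-1}\,\|\mathcal L(X)\|_F$, and $d(X,Y)\leq\sqrt n\,\|X-Y\|_F$ for every $Y\in\C^{n\times n}$.
\end{lemma}

The next lemma underlies all our upper bounds. Diagonal scaling followed by Lemma~\ref{lem:Sun} is Song's method~\cite{Song}, and the cross term is handled as in~\cite{LiChen,Xu}. We change the normal matrix to which Lemma~\ref{lem:Sun} is applied, by closing each Jordan chain into a cycle, and we allow the scale to vary from block to block. Approximating a Jordan block by means of a cyclic shift is familiar from the nearest normal matrix problem; cf.~\cite{Ruhe}.

\begin{lemma}\label{lem:basic}
Let $0<\varepsilon\leq1$ and $0\leq s\leq1$. Let $\varepsilon_1,\ldots,\varepsilon_p\in(0,\varepsilon]$ satisfy $\varepsilon_i^{m_i-1}\geq\varepsilon^{m-1}$, and put
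\[
\alpha=\sum_{i=1}^p\frac{m_i-1}{m_i}\varepsilon_i^2,\qquad
\beta=\sum_{i=1}^p\frac{(m_i-1)^2}{m_i}\varepsilon_i^2,\qquad x=\alpha+(1-s)^2\beta.
\]
Then
\begin{equation}\label{basic}
\Dc\leq s\sqrt\beta+\sqrt{n\big(\varepsilon^{2(1-m)}\delta^2+2\varepsilon\sqrt x\,\delta+x\big)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F_0=E_Q-\frac1n\tr(E)I$, so that $\|F_0\|_F=\delta$. Let $T=\diag(T_1,\ldots,T_p)$ with $T_i=\diag(1,\varepsilon_i,\ldots,\varepsilon_i^{m_i-1})$. Similarity by $QT$ gives
\[
\Dc=d(\Lambda,\Lambda+\Omega+F),
\]
where $\Lambda=\diag(\lambda_1I,\ldots,\lambda_pI)$, $\Omega=\diag(\varepsilon_1N_1,\ldots,\varepsilon_pN_p)$, and $F=T^{-1}F_0T$. The diagonal entries of $T$ lie in $[\varepsilon^{m-1},1]$, whence
\begin{equation}\label{r1}
\|F\|_F\leq\varepsilon^{1-m}\delta.
\end{equation}

(i) Define $Z=\diag(Z_1,\ldots,Z_p)$ by
\[
Z_i=\Big(1-\frac1{m_i}\Big)\varepsilon_i\big(N_i+\omega_ie_{m_i}e_1^{\ast}\big).
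\]
Here $|\omega_i|=1$, and $\omega_i$ is chosen so that $\overline{\omega}_i$ times the lower left entry of the $i$th diagonal block of $F$ is nonnegative. Each $Z_i$ is a multiple of a unitary matrix, and $Z_i=0$ if $m_i=1$. Hence $\Lambda+sZ$ is normal. Matching eigenvalues within each block gives $d(\Lambda,\Lambda+sZ)\leq s\|Z\|_F=s\sqrt\beta$. By the triangle inequality and Lemma~\ref{lem:Sun},
\begin{equation}\label{r2}
\Dc\leq s\sqrt\beta+\sqrt n\,\|\Omega-sZ+F\|_F.
\end{equation}

(ii) Since $\|\Omega\|_F^2=\alpha+\beta$ and $\tr(Z^{\ast}\Omega)=\|Z\|_F^2=\beta$, we have
\begin{equation}\label{r3}
\|\Omega-sZ\|_F^2=\alpha+\beta-2s\beta+s^2\beta=x.
\end{equation}

(iii) The nonzero entries of $\Omega-sZ$ lie on the superdiagonals and in the lower left corners of the diagonal blocks. By the choice of $\omega_i$, the corners make a nonpositive contribution to $\re\tr((\Omega-sZ)^{\ast}F)$. On the superdiagonal of block $i$, the entries of $F$ are those of $F_0$ multiplied by $\varepsilon_i\leq\varepsilon$. The Cauchy--Schwarz inequality therefore gives
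\begin{equation}\label{r4}
\re\tr\big((\Omega-sZ)^{\ast}F\big)\leq\varepsilon\sqrt x\,\delta.
\end{equation}
Expanding the square of the norm in~\eqref{r2} and using~\eqref{r1}, \eqref{r3}, and~\eqref{r4} proves~\eqref{basic}.
\end{proof}

Our lower bounds come from perturbations that create a zero eigenvalue of high multiplicity. Call a vector function $v$ \emph{normalized} if it is holomorphic near $0$ and $u^{\ast}v(z)\equiv1$ for some constant unit vector $u$. For such a $v$, multiplication by the adjugate of $zI-X$ shows that, as $z\to0$,
\begin{equation}\label{mult}
(zI-X)v(z)=O(z^k)\quad\Longrightarrow\quad\det(zI-X)=O(z^k).
\end{equation}
The following lemma develops the standard example for the factor $\sqrt n$ in Lemma~\ref{lem:Sun}, in which deleting one entry makes a cyclic shift nilpotent.

\begin{lemma}\label{lem:circle}
Let $J',E'\in\C^{n'\times n'}$ and $r,\xi>0$. Suppose that a normalized $v$ satisfies
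\[
(zI-J'-E')v(z)=\sum_{l\geq0}f_lz^l,\qquad\sum_{l\geq0}\|f_l\|^2r^{2l}\leq\xi^2.
\]
Let $J''$ consist of $K\geq1$ Jordan blocks of any orders, with eigenvalues $\zeta_k=r\mathrm e^{2\pi\mathbf ik/K}$, $1\leq k\leq K$, and let $J=\diag(J',J'')$. Then there is a matrix $E$ with
\[
\|E\|_F^2\leq\|E'\|_F^2+2r\xi\qquad\text{and}\qquad d(J,J+E)^2\geq(K-n')r^2.
\]
\end{lemma}

\begin{proof}
Put $b_k=-\frac1K\sum_{l<K}f_l\zeta_k^{l+1}$. Orthogonality of the roots of unity and the expansion $(z-\zeta_k)^{-1}=-\sum_{l\geq0}z^l\zeta_k^{-l-1}$ give
\[
\sum_{k=1}^K\frac{b_k}{z-\zeta_k}=\sum_{l<K}f_lz^l+O(z^K),\qquad\sum_{k=1}^K\|b_k\|^2\leq\frac{r^2\xi^2}K.
\]
Let $u_k$ be the first coordinate vector of the $k$th block of $J''$, so that $J''u_k=\zeta_ku_k$. Let $u$ be the unit vector that normalizes $v$. With $y=\sqrt{r\xi/K}$, define
\[
E=\begin{pmatrix}E'&y^{-1}\sum_kb_ku_k^{\ast}\\[2pt] y\sum_ku_ku^{\ast}&0\end{pmatrix},\qquad
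\widehat v(z)=\begin{pmatrix}v(z)\\[2pt] y\sum_k(z-\zeta_k)^{-1}u_k\end{pmatrix}.
\]
Each off-diagonal block of $E$ has squared norm at most $r\xi$. The upper part of $(zI-J-E)\widehat v(z)$ is $O(z^K)$, and the lower part vanishes. By~\eqref{mult}, $J+E$ has at least $K$ zero eigenvalues. Every matching pairs at least $K-n'$ of them with eigenvalues of $J''$, all of which have modulus $r$.
\end{proof}

To produce suitable functions $v$, we use the Fock space of entire functions $g(z)=\sum_lg_lz^l$ with finite norm
\[
\|g\|^2=\frac1\pi\int_{\C}|g(z)|^2\mathrm e^{-|z|^2}\,\mathrm d^2z=\sum_{l\geq0}l!\,|g_l|^2.
\]
The functions $\phi_a(z)=\mathrm e^{\bar az-|a|^2/2}$ satisfy $\langle g,\phi_a\rangle=g(a)\mathrm e^{-|a|^2/2}$. The lattice $\mathbb Z[\mathbf i]$ has density $1>1/\pi$. By the sampling theorem of Lyubarskii~\cite{Lyu} and Seip and Wallst\'en~\cite{SW}, there are thus absolute constants $c_1,c_2>0$ such that
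\begin{equation}\label{frame}
c_1\|g\|^2\leq\sum_{a\in\mathbb Z[\mathbf i]}|\langle g,\phi_a\rangle|^2\leq c_2\|g\|^2
\end{equation}
for all $g$ in this space.

\begin{lemma}\label{lem:Fock}
There are an absolute constant $c_0\geq1$ and sets $L_k\subset\mathbb Z[\mathbf i]$, $k\geq1$, with $|L_k|\leq c_0k$ and the following property. Let $j\geq1$ and $\sigma>0$, and let $J'$ consist of one Jordan block of order at least $j$ with eigenvalue $\sigma a$ for each $a\in L_k$. Put $\Gamma=\sigma^j\sqrt{c_0k\,j!}$. Then there are a matrix $E'$ with $\|E'\|_F\leq\Gamma$ and a normalized $v$ such that
\[
(zI-J'-E')v(z)=\sum_{l\geq k}f_lz^l,\qquad\sum_{l\geq k}l!\,\sigma^{2l}\|f_l\|^2\leq\Gamma^2.
\]
\end{lemma}

\begin{proof}
(i) Let $P$ be the orthogonal projection of the Fock space onto the polynomials of degree less than $k$. For such a polynomial $g$, the Cauchy--Schwarz inequality gives
\[
|\langle g,\phi_a\rangle|^2\leq\|g\|^2\mathrm e^{-|a|^2}\sum_{l<k}\frac{|a|^{2l}}{l!}\leq2^k\mathrm e^{-|a|^2/2}\|g\|^2.
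\]
Let $L_k=\{a\in\mathbb Z[\mathbf i]:|a|^2\leq c_3k\}$. The terms of~\eqref{frame} with $a\notin L_k$ add up to at most $2^k\mathrm e^{-c_3k/4}\|g\|^2\sum_a\mathrm e^{-|a|^2/4}$. We fix an absolute constant $c_3$ for which this is at most $c_1\|g\|^2/2$ for all $k\geq1$. On these polynomials, the map $g\mapsto(\langle g,\phi_b\rangle)_{b\in L_k}$ is then bounded below by $\sqrt{c_1/2}$. Hence its adjoint $(x_b)\mapsto P\sum_{b\in L_k}x_b\phi_b$ has a right inverse of norm at most $\sqrt{2/c_1}$.

(ii) Since $|\phi_a(z)|^2\mathrm e^{-|z|^2}=\mathrm e^{-|z-a|^2}$, we have $\|(z-a)^j\phi_a\|^2=j!$. By (i), for each $a\in L_k$ there are numbers $x_{ab}$ with $\sum_b|x_{ab}|^2\leq2j!/c_1$ such that
\[
h_a:=(z-a)^j\phi_a-\sum_{b\in L_k}x_{ab}\phi_b
\]
satisfies $Ph_a=0$. The upper bound in~\eqref{frame} gives, by duality, $\|h_a\|\leq(1+\sqrt{2c_2/c_1})\sqrt{j!}$. As $|L_k|=O(k)$, a sufficiently large absolute constant $c_0$ satisfies
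\begin{equation}\label{sums}
|L_k|\leq c_0k,\qquad\sum_{a,b\in L_k}|x_{ab}|^2\leq c_0k\,j!,\qquad\sum_{a\in L_k}\|h_a\|^2\leq c_0k\,j!.
\end{equation}

(iii) Write $(a,l)$ for position $l$ of block $a$. Set $v_{(a,l)}(z)=(z-\sigma a)^{l-1}\phi_a(z/\sigma)$ for $l\leq j$, and $v_{(a,l)}=0$ for $l>j$. Then $v_{(0,1)}\equiv1$, so $v$ is normalized. Let $E'$ have the entry $\sigma^jx_{ab}$ in row $(a,j)$ and column $(b,1)$, and zeros elsewhere. The component $(a,j)$ of $(zI-J'-E')v(z)$ is $\sigma^jh_a(z/\sigma)$, and all other components vanish. The assertions now follow from~\eqref{sums} and $Ph_a=0$.
\end{proof}

\section{Main results}\label{sec:main}

Using one scale for all blocks in Lemma~\ref{lem:basic}, we obtain our first estimate.

\begin{theorem}\label{thm:main}
Let $A\in\C^{n\times n}$ satisfy~\eqref{Jordan}, and let $E\in\C^{n\times n}$ be arbitrary. For all $0<\varepsilon\leq1$ and $0\leq s\leq1$,
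\begin{equation}\label{up1}
\Dc\leq s\varepsilon\sqrt\mu+\sqrt{n\V\big(\varepsilon,\nu+(1-s)^2\mu\big)}.
\end{equation}
In particular, if $m\geq2$ and $\gamma:=\nu+2\sqrt\nu\,\delta$, then
\begin{equation}\label{up2}
\Dc\leq
\begin{cases}
\Big(\sqrt\mu+\sqrt{\frac{mn\gamma}{m-1}}\,\Big)\Big(\frac{(m-1)\delta^2}{\gamma}\Big)^{\frac1{2m}},&\text{if $(m-1)\delta^2<\gamma$},\\[6pt]
\sqrt\mu+\sqrt n\big(\sqrt\nu+\delta\big),&\text{if $(m-1)\delta^2\geq\gamma$}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Take $\varepsilon_i=\varepsilon$ in Lemma~\ref{lem:basic}. Then $\alpha=\nu\varepsilon^2$ and $\beta=\mu\varepsilon^2$, and~\eqref{basic} becomes~\eqref{up1}. If $\delta=0$, then $E$ is scalar and $\Dc=0$. Otherwise, take $s=1$ and $\varepsilon^{2m}=\min\{1,(m-1)\delta^2/\gamma\}$. In the two cases of~\eqref{up2}, $\V(\varepsilon,\nu)$ equals $\frac m{m-1}\gamma\varepsilon^2$ and $(\sqrt\nu+\delta)^2$, respectively.
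\end{proof}

\begin{remark}\label{rem:comp}
The case $s=0$ of~\eqref{up1} is~\eqref{Xu}. Suppose that $n\geq4$, $m\geq2$, and $\delta>0$. Put $x=n-p$, and let $\varepsilon$ minimize $\V(\cdot,x)$ on $(0,1]$. Either $\varepsilon=1$ or $\varepsilon^{2m}=(m-1)\delta^2/(x+2\sqrt x\,\delta)$, and in both cases
\[
\V(\varepsilon,x)<2\varepsilon^2\big(\sqrt x+\delta\big)^2.
\]
Since $n\mu/x\geq n/2\geq2$, the derivative of the right-hand side of~\eqref{up1} at $s=0$ is
\[
\varepsilon\sqrt\mu\Bigg(1-\sqrt{\frac{n\mu}{x}}\;\frac{\varepsilon(\sqrt x+\delta)}{\sqrt{\V(\varepsilon,x)}}\Bigg)<0.
\]
Thus~\eqref{up1}, for a suitable $s$, is strictly smaller than every instance of~\eqref{Xu}.
\end{remark}

\begin{remark}
If $Y$ is unitarily similar to a direct sum of $k$ square matrices, the factor $\sqrt n$ in Lemma~\ref{lem:Sun} can be lowered to $\sqrt{n-k+1}$~\cite[Theorem~2.3]{LiSun}. This is the refinement used in~\cite{LiChen}. It applies unchanged in~\eqref{r2}, so $n$ may be replaced by $n-k+1$ in front of $\V$ in~\eqref{up1}, with $k$ referring to $T^{-1}Q^{-1}\widetilde AQT$.
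\end{remark}

\begin{example}\label{ex}
Let $A$ be a single Jordan block of order $n\geq2$, let $Q=I$, and let $E=\eta e_ne_1^{\ast}$. Then $\D=\sqrt n\,\eta^{1/n}$. Table~\ref{tab} lists the limit of each bound divided by $\D$ as $\eta\to0^+$. Only the last row stays bounded as $n$ grows.
\begin{table}[!htbp]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Estimate&Limiting ratio&$n=10$&$n=100$&$n=1000$\\
\midrule
\eqref{Song}&$\sqrt{n-1}+1$&4.000&10.950&32.607\\
\eqref{Xu}, best $\varepsilon$&$\sqrt n$&3.162&10.000&31.623\\
\eqref{up2}&$(2-1/n)\,n^{1/(2n)}$&2.132&2.036&2.006\\
\bottomrule
\end{tabular}
\medskip
\caption{\small Overestimation of $\D$ for one Jordan block.}
\label{tab}
\end{table}
\end{example}

When the blocks have different orders, it pays to scale them differently.

\begin{theorem}\label{thm:Weyr}
In the setting of Theorem~{\rm\ref{thm:main}}, let $m\geq2$ and $h=\min\{m-1,1+\ln w_2\}$. Then
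\begin{equation}\label{up3}
\Dc\leq\big(2+\sqrt h\big)\sqrt n\,\Psi(\delta).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\delta>0$. Write $\Psi=\Psi(\delta)$ and $t=\delta/\Psi$. The term $j=1$ in the definition of $\Psi$ gives $t\leq1$, and the other terms give
\[
t^{\frac2{j-1}}\leq\Psi^2/w_j,\qquad2\leq j\leq m.
\]
In Lemma~\ref{lem:basic}, take $s=1$ and $\varepsilon=t^{1/(m-1)}$, with $\varepsilon_i=t^{1/(m_i-1)}$ if $m_i\geq2$ and $\varepsilon_i=\varepsilon$ otherwise. Then $\beta\leq n\Psi^2$ and
\[
\alpha\leq\Psi^2\sum_{j=2}^m\frac{w_j-w_{j+1}}{w_j}\leq h\Psi^2,
\]
because the $j$th fraction is at most $1$ and also at most $\sum_{w_{j+1}<l\leq w_j}1/l$. Finally, $\varepsilon\delta\leq\varepsilon^{1-m}\delta=\Psi$, so~\eqref{basic} yields $\Dc\leq\sqrt\beta+\sqrt n(\Psi+\sqrt\alpha)$.
\end{proof}

For a fixed $A$ and $E\to0$, it is classical that the largest blocks govern the leading term; see~\cite{MBO}. The next theorem is uniform in the eigenvalues of $A$, however closely they cluster.

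\begin{theorem}\label{thm:small}
There is $\eta_0>0$, depending only on $n$, such that whenever $m\geq2$ and $\|E_Q\|_F\leq\eta_0$,
\begin{equation}\label{up4}
\D\leq3\sqrt m\,w_m^{1-\frac1{2m}}\|E_Q\|_F^{\frac1m}.
\end{equation}
\end{theorem}

\begin{proof}
Put $w=w_m$ and $\eta=\|E_Q\|_F>0$. The symbols $O$ and $o$ below refer to $\eta\to0$ and are uniform for fixed $n$. We may assume that $Q=I$ and $A=\diag(J',J'')$, where $J'$ consists of the $w$ blocks of order $m$. Let $E'$ and $E''$ be the corresponding diagonal blocks of $E$. If $J''$ is absent, only step (i) is needed.

(i) Apply~\eqref{up1} to $J'$ and $E'$ with $s=1$ and $\varepsilon=(m\eta^2/w)^{1/(2m)}$. For this pair, the order is $mw$, $\mu\leq mw$, $\nu=w(m-1)/m$, and $\V(\varepsilon,\nu)\leq\varepsilon^2(w+2\sqrt w\,\eta)$. With~\eqref{center}, this gives
\[
d(J',J'+E')\leq\big(2m^{\frac1{2m}}+o(1)\big)\sqrt m\,w^{1-\frac1{2m}}\eta^{\frac1m},
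\]
where $2m^{1/(2m)}<5/2$.

(ii) The blocks of $J''$ have order at most $m-1$. Applying~\eqref{up1} with $s=0$ and $\varepsilon=\eta^{1/(m-1)}$, and then~\eqref{center}, we get $d(J'',J''+E'')=O(\eta^{1/(m-1)})=o(\eta^{1/m})$.

(iii) It remains to prove $d(B,A+E)=o(\eta^{1/m})$ for $B=\diag(J'+E',J''+E'')$. Let $\varepsilon=\eta^{1/m}$. Let $T$ be diagonal, with entries $1,\varepsilon,\ldots,\varepsilon^{m-1}$ on each block of $J'$ and $\varepsilon^{1/2},\varepsilon^{3/2},\ldots,\varepsilon^{m_i-1/2}$ on each block of $J''$. The ratio of two entries, one from each group, is at most $\varepsilon^{3/2-m}$. Hence, with $\Lambda$ the diagonal part of $A$,
\[
T^{-1}BT=\Lambda+G_0,\qquad T^{-1}(A+E)T=\Lambda+G_0+G_1,
\]
where $\|G_0\|_F\leq(\sqrt n+1)\varepsilon$ and $\|G_1\|_F\leq\varepsilon^{3/2}$.

Take a Schur form $U^{\ast}(\Lambda+G_0)U=D+M$, with $D$ diagonal and $M$ strictly upper triangular. Then $\|\mathcal L(U^{\ast}\Lambda U)\|_F\leq\|G_0\|_F$, so the first part of Lemma~\ref{lem:Sun} gives $\|M\|_F=O(\varepsilon)$. Let $S=\diag(1,\sigma,\ldots,\sigma^{n-1})$ with $\sigma=\varepsilon^{1/(2n)}$. By the second part of that lemma,
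\begin{align*}
d(B,A+E)&=d\big(D,D+S^{-1}(M+U^{\ast}G_1U)S\big)\\
&\leq\sqrt n\big(\sigma\|M\|_F+\sigma^{1-n}\varepsilon^{\frac32}\big)=O(\sigma\varepsilon)=o(\eta^{\frac1m}).
\end{align*}
Adding the three estimates proves~\eqref{up4} for small $\eta$.
\end{proof}

We now prove~\eqref{order}. In all constructions $Q=I$, and the blocks may be listed in any order. We shall use the consequence $\D\leq\Dc+\|E_Q\|_F$ of~\eqref{center}.

\begin{theorem}\label{thm:sharp}
Fix any block orders $m_1,\ldots,m_p$ with $m\geq2$. There is $c(m)>0$, depending only on $m$, such that
\begin{equation}\label{two1}
c(m)\leq\frac{\W(\eta)}{\sqrt n\,\Psi(\eta)}\leq3+\sqrt{m-1}\qquad\text{if $\eta\geq2^{-w_m}$}.
\end{equation}
There is also an absolute constant $c>0$ such that
\begin{equation}\label{two2}
\max\bigg\{\frac cm,\sqrt{\frac m{w_m}}\bigg\}\leq\frac{\W(\eta)}{w_m^{1-\frac1{2m}}\eta^{\frac1m}}\leq3\sqrt m\qquad\text{if $0<\eta\leq\eta_0$}.
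\end{equation}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:Weyr} and~\ref{thm:small}, since $\Psi$ is increasing and $\Psi(\eta)\geq\eta$.

(i) Let $\eta\geq2^{-w_m}$, and let $\gtrsim$ denote an inequality up to a positive factor depending only on $m$. We must show that
\begin{equation}\label{goal}
\W(\eta)\gtrsim\sqrt n\,w_j^{\frac12-\frac1{2j}}\eta^{\frac1j},\qquad1\leq j\leq m.
\end{equation}
Note that $\eta^{1-1/j}\geq\min\{1,\eta\}\geq2^{-w_j}$.

Suppose first that $w_j\geq4mc_0$, and put $k=\lfloor w_j/(4mc_0)\rfloor\geq w_j/(8mc_0)$. Apply Lemma~\ref{lem:Fock} to $|L_k|$ of the blocks of order at least $j$, with
\[
\sigma=\Big(\frac{\eta^2}{2c_0k\,j!}\Big)^{\frac1{2j}}\leq\eta^{\frac1j},\qquad\text{so that}\quad\Gamma=\frac\eta{\sqrt2}.
\]
These blocks have total order $n'\leq mc_0k\leq p/4$, and $K\geq3p/4$ blocks remain. Let $\theta=2^{-8mc_0}/6$ and $r=\theta\sigma\sqrt{k/\mathrm e}$. Since $l!\geq(k/\mathrm e)^l$ for $l\geq k$, we have $r^{2l}\leq\theta^{2k}l!\,\sigma^{2l}$ for these $l$. The hypothesis of Lemma~\ref{lem:circle} therefore holds with $\xi=\theta^k\Gamma$. Moreover, $\sqrt k\,\theta^k\leq2^{-w_j}/6\leq\eta^{1-1/j}/6$, whence
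\[
2r\xi\leq\sqrt2\,\eta^{1+\frac1j}\sqrt k\,\theta^k\leq\eta^2/2.
\]
Using the remaining blocks as $J''$, we obtain a perturbation of norm at most $\eta$. Thus
\[
\W(\eta)\geq r\sqrt{p/2}\geq r\sqrt{n/(2m)},
\]
and~\eqref{goal} follows from the definitions of $r$, $\sigma$, and $k$.

Suppose next that $w_j<4mc_0$. If $j=1$, then $n<4m^2c_0$, and the choice $\lambda_1=\cdots=\lambda_p=0$, $E=\eta e_1e_1^{\ast}$ gives $\W(\eta)\geq\eta\gtrsim\sqrt n\,\eta$. So~\eqref{goal} always holds for $j=1$. If $j\geq2$, then $\eta\geq2^{-4mc_0}\eta^{1/j}\gtrsim\sqrt{w_j}\,\eta^{1/j}$, and~\eqref{goal} follows from the case $j=1$.

(ii) Let $\eta>0$ and $w=w_m$. Take all eigenvalues equal to zero, and add $\eta/\sqrt w$ to the lower left corner of each block of order $m$. This gives
\[
\W(\eta)\geq\sqrt{mw}\,\big(\eta/\sqrt w\big)^{\frac1m},
\]
which is the second lower bound in~\eqref{two2}. If $w<18c_0m$, it implies the first one with $c=1/(12c_0)$.

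Otherwise, $k:=\lfloor w/c_0\rfloor\geq18m$. Apply Lemma~\ref{lem:Fock} with $j=m$ to $|L_k|\leq w$ blocks of order $m$, choosing $\sigma$ so that $\Gamma=\eta$. Since $c_0k\,m!\leq wm^m$, we have $\sigma\geq m^{-1/2}w^{-1/(2m)}\eta^{1/m}$. Give the other blocks the eigenvalue $\sigma k$, and leave them unperturbed. By~\eqref{mult}, $\widetilde A$ has at least $k$ zero eigenvalues. With $R=\sqrt{k/(18m)}\geq1$, at most $m(2R+1)^2\leq9mR^2=k/2$ eigenvalues of $A$ lie in the disc $|z|\leq\sigma R$. Consequently,
\[
\W(\eta)\geq\sqrt{k/2}\,\sigma R=\frac{k\sigma}{6\sqrt m}\geq\frac1{12c_0m}w^{1-\frac1{2m}}\eta^{\frac1m}.\qedhere
\]
\end{proof}

The constants in Theorem~\ref{thm:sharp} depend on $m$, so that theorem does not show that $\nu$ is the right replacement for $n-p$. Our last theorem does so for a family of structures with long blocks.

\begin{theorem}\label{thm:long}
Suppose that there are $q\geq1$ blocks of order $m$, that all other blocks have order one, and that $2^m\geq8q$ and $n\geq28qm$. For $\eta>0$, put
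\[
\vartheta=\frac{3\sqrt3}{2\pi},\qquad\rho=\min\bigg\{1,\Big(\frac{\eta^2}{12q^2m}\Big)^{\frac2m}\bigg\}.
\]
Then
\begin{align}
\W(\eta)&\leq\sqrt n\big(\sqrt q+\eta\big)+\sqrt{qm}+\eta,\label{long1}\\
\W(\eta)&\geq\sqrt{n-14qm}\,\max\bigg\{\frac\eta{\sqrt2},\ \Big(\frac{\eta^2}2\Big)^{\frac1{m+1}},\ \rho\big(\sqrt{\vartheta q}-3\big)\bigg\}.\label{long2}
\end{align}
In particular, for $\eta\geq2^{-m}$, the ratio of $\W(\eta)$ to $\sqrt n(\sqrt q+\eta)$ lies between two positive absolute constants.
\end{theorem}

\begin{proof}
Inequality~\eqref{long1} follows from~\eqref{new} with $\varepsilon=1$. If $\eta\geq2^{-m}$, then $(\eta^2/2)^{1/(m+1)}\geq1/4$, and $\rho\geq2^{-10}$ because $12q^2m\leq8^m$. Also, $\sqrt{\vartheta q}-3\geq0.15\sqrt q$ for $q\geq16$. Thus the last assertion follows from~\eqref{long1} and~\eqref{long2}. It remains to prove~\eqref{long2}.

(i) Let $J'$ consist of the $q$ long blocks, with eigenvalue zero. Take $E'=0$ and $v(z)=\sum_{l=1}^jz^{l-1}e_l$, where $j\in\{1,m\}$. Then $(zI-J')v(z)=z^je_j$. Lemma~\ref{lem:circle}, with $\xi=r^j$ and $2r^{j+1}=\eta^2$, gives the first two terms of the maximum.

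(ii) For the third term, we may assume $r:=\rho(\sqrt{\vartheta q}-3)>0$. Tile the plane by closed regular hexagons of side $\rho$, one of them centered at $0$. Let $H_1,\ldots,H_{q'}$ be the tiles that meet the disc $|z|\leq r+\rho$, and let $\lambda_i$ be the center of $H_i$. Each has area $\pi\vartheta\rho^2$ and lies in the disc $|z|\leq r+3\rho$, so $q'\leq q$.

Using the $m$-point Gauss--Legendre rule on every edge, we obtain quadrature formulas
\[
\frac1{2\pi\mathbf i}\oint_{\partial H_i}f(\zeta)\,\mathrm d\zeta\approx\sum_\zeta\omega_{i\zeta}f(\zeta),
\]
where $\omega_{i\zeta}=0$ for nodes outside $\partial H_i$. On each edge, the rule is exact for polynomials of degree less than $2m$, and the moduli of its weights add up to $\rho/(2\pi)$. In particular, $\sum_\zeta|\omega_{i\zeta}|\leq1$. There are at most $6qm$ nodes in all, none of them zero. Define
\[
\psi_i(z)=\sum_\zeta\frac{\omega_{i\zeta}}{\zeta-z},\qquad g=\sum_{i=1}^{q'}\psi_i.
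\]
The quotient $((z-\lambda_i)^m-(\zeta-\lambda_i)^m)/(\zeta-z)$ is a polynomial of degree $m-1$ in $\zeta$, so its quadrature sum vanishes. Hence
\begin{equation}\label{moment}
(z-\lambda_i)^m\psi_i(z)=\sum_\zeta\frac{\omega_{i\zeta}(\zeta-\lambda_i)^m}{\zeta-z}.
\end{equation}

An edge shared by two of the $H_i$ makes no net contribution to $g$. The remaining edges miss the disc $|z|\leq r+\rho$. For $|z|\leq r$, the exact integrals of $(2\pi\mathbf i)^{-1}(\zeta-z)^{-1}$ over these edges add up to $1$, by Cauchy's formula. On such an edge, with midpoint $\zeta_0$, we have $|\zeta-\zeta_0|\leq\rho/2$ and $|\zeta_0-z|\geq\rho$. Thus $(\zeta-z)^{-1}$ differs by at most $2\cdot4^{-m}/\rho$ from its Taylor polynomial of degree $2m-1$ at $\zeta_0$, and the quadrature error on that edge is at most $\frac2\pi4^{-m}$. It follows that $g$ is holomorphic near the disc $|z|\leq r$, and that on this disc
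\begin{equation}\label{gnear}
|g(z)-1|\leq\frac{12}\pi q\,4^{-m}\leq\frac12.
\end{equation}

(iii) Let $J'$ consist of the $q$ long blocks, the first $q'$ with eigenvalues $\lambda_1,\ldots,\lambda_{q'}$ and the others with eigenvalue zero, together with one block $(\zeta)$ of order one for each node. Its order is $n'\leq7qm$. Put $y=\rho^{m/2}$. For $i\leq q'$, $1\leq l\leq m$, and each node $\zeta$, define
\begin{gather*}
\widehat v_{(i,l)}(z)=(z-\lambda_i)^{l-1}\psi_i(z),\qquad\widehat v_\zeta(z)=\frac y{z-\zeta},\\
E'_{(i,m),\zeta}=-y^{-1}\omega_{i\zeta}(\zeta-\lambda_i)^m,\qquad E'_{\zeta,(i,1)}=y,
\end{gather*}
and let all other entries of $\widehat v$ and $E'$ be zero. Since $|\zeta-\lambda_i|\leq\rho$ on $\partial H_i$,
\[
\|E'\|_F^2\leq q\rho^m+6q^2m\rho^m\leq7q^2m\rho^m.
\]
By~\eqref{moment}, the vector $(zI-J'-E')\widehat v$ vanishes on the long blocks. At every node it equals $y(1-g)$.

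The function $v=\sqrt{q'}\,\widehat v/g$ is normalized, by the unit vector $u=\sum_{i\leq q'}e_{(i,1)}/\sqrt{q'}$. By~\eqref{gnear}, $(zI-J'-E')v$ is holomorphic near the disc $|z|\leq r$, and its norm on that disc is at most $\xi:=q\sqrt{6m}\,\rho^{m/2}$. Parseval's identity now gives the hypothesis of Lemma~\ref{lem:circle}. As $r\leq\sqrt q$,
\[
\|E'\|_F^2+2r\xi\leq12q^2m\rho^{\frac m2}\leq\eta^2.
\]
Applying that lemma to the remaining $K=n-n'$ blocks yields $\W(\eta)\geq r\sqrt{n-14qm}$.
\end{proof}

\begin{remark}
Divide~\eqref{long1} and~\eqref{long2} by $\sqrt{nq}$, and let $n\to\infty$, $m\to\infty$, and $\eta\to0$, in this order. The right-hand sides tend to $1$ and to $\max\{q^{-1/2},\sqrt\vartheta-3q^{-1/2}\}$, respectively. The case $q=1$ shows that the coefficient $1$ of $\sqrt{n\V(\varepsilon,\nu)}$ in~\eqref{new} cannot be lowered. Even if only large $q$ are admitted, it cannot be taken below $\sqrt\vartheta=0.909\ldots$.
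\end{remark}

\begin{remark}
The estimates~\eqref{up1} and~\eqref{up3} hold for perturbations of every size. However, we have not determined the order of $\W(\eta)$ for general structures in the range $\eta_0<\eta<2^{-w_m}$, nor the exact dependence on $m$ in~\eqref{two1} and~\eqref{two2}. The supremum $\W(\eta)$ allows complex eigenvalues. When the spectrum of $A$ is real, the factor $n$ in~\eqref{Xu} can be replaced by $2$~\cite{Xu}, and we claim no improvement of that estimate.
\end{remark}

\end{document}
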